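# The Knowledge-Gradient Policy Is Asymptotically Bayes-Optimal for Noisy Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## A. Optimality results in high dimension

Frazier et al. (2009) proved that the knowledge-gradient (KG) policy for correlated normal beliefs is optimal when the budget is one measurement, and again in the limit of an infinite budget. Correlation matters most in a third regime, where the alternatives far outnumber the measurements and the budget runs out long before the best alternative is found. We study this regime for the squared exponential prior, in dimension greater than the budget $N$.

There are three results. First, the value of the optimal policy is $(c+o(1))\sqrt N$, for an explicit constant $c$ determined by the noise (Theorem 1). Second, the unmodified KG policy attains this value, constant included, whenever the noise variance is at least $2/\sqrt e-1\approx0.213$ times the prior variance (Theorem 2). Third, at every positive noise level, the value is attained by redirecting a vanishing fraction of KG's measurements to the current best alternative (Theorem 3). Section A.3 bounds the value of all policies, and Section A.4 analyzes KG. Both depend on a sharp matrix inequality, proved in Section B.

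Earlier guarantees do not reach this regime. The suboptimality bound in Theorem 5 of Frazier et al. (2009) is of order $N$ here, which exceeds the optimal value itself. Bect et al. (2019) prove consistency on a fixed domain. Ryzhov (2016) and Li and Gao (2022) obtain rates for a fixed set of independent alternatives, and Wang and Powell (2018) obtain an approximation ratio under a submodularity assumption. Takeno (2026) analyzes one-step lookahead through the maximum information gain, which is linear in $N$ in our setting.

In high dimension, Benning and Döring (2026) describe the progress of algorithms that see exact gradients, and Huang and Sellke (2021) identify the best value attainable by Lipschitz algorithms on spin glasses. Singhvi et al. (2026) show that greedy selection is asymptotically Bayes-optimal in a linear bandit model. We know of no earlier result that identifies the optimal value over all adaptive policies for a nonlinear high-dimensional model with noisy evaluations.

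### A.1. Model and main results

The alternatives form a finite set $X\subset\mathbb R^d$. Their values $\theta(x)$ are jointly normal, with mean zero and covariance
$$\Sigma^0(x,y)=\exp(-|x-y|^2/2).$$
Measuring $x_n\in X$ returns $\theta(x_n)$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$ is fixed. Other prior variances and length scales reduce to this case by rescaling.

Let $\mathcal F^n$ be the information in the first $n$ measurements, and let $\mu^n$ and $\Sigma^n$ be the posterior mean and covariance. A policy chooses $x_{n+1}$ using $\mathcal F^n$. Define
$$m_n=\max_{x\in X}\mu^n(x),\qquad y_n\in\arg\max_{x\in X}\mu^n(x),\qquad r_n=\Sigma^n(y_n,y_n).$$
We call $y_n$ the *incumbent*. The value of a policy $\pi$ is $V^\pi(X,N)=\mathbb E^\pi[m_N]$, and the optimal value is $V(X,N)=\sup_\pi V^\pi(X,N)$.

The KG policy chooses $x_{n+1}$ to maximize $\mathbb E[m_{n+1}-m_n\mid\mathcal F^n]$, with ties broken arbitrarily. The *checked KG policy* measures $y_n$ when $r_n>(n+1)^{-1/13}$, and otherwise follows the KG rule.

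We say that $X$ is *$N$-dense* in a ball centered at the origin if it lies in the ball and every point of the ball is within $N^{-2}$ of $X$. A sequence $(X_N)$ is *high-dimensional* if $X_N$ is $N$-dense in a ball of dimension $d_N>N$ and radius $R_N\to\infty$. The radius may grow arbitrarily slowly.

Let $u\in(0,1)$ be the unique solution of $(1+\lambda)(1-u)e^u=1$, and put
$$c=\sqrt{1-u},\qquad q=\frac u{1-u}=(1+\lambda)e^u-1. \tag{A.1}$$
Bounding $e^s$ below by its tangent at $u$ shows that
$$c^2=\max_{s>0}\frac{s}{(1+\lambda)e^s-1}, \tag{A.2}$$
with the maximum at $s=u$. In terms of the Lambert function, $c^2=-W_0\big(-1/(e(1+\lambda))\big)$. For example, $c\approx0.482$ when $\lambda=1$.

**Theorem 1.** *For every $\lambda>0$ and every high-dimensional sequence $(X_N)$,*
$$\lim_{N\to\infty}\frac{V(X_N,N)}{\sqrt N}=\lim_{N\to\infty}\ \sup_{d,\,X}\frac{V(X,N)}{\sqrt N}=c.$$

**Theorem 2.** *Let $(X_N)$ be high-dimensional. If $\lambda\ge2/\sqrt e-1$, then*
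$$\lim_{N\to\infty}\frac{V^{KG}(X_N,N)}{V(X_N,N)}=1.$$
*For smaller $\lambda>0$, the lower limit of this ratio is at least $\max\{\sqrt q,\,e^{-c^2/2}\}>0.6$.*

**Theorem 3.** *For every $\lambda>0$ and every high-dimensional sequence, the checked KG policy has value $(c+o(1))\sqrt N$. The expected number of steps at which it departs from the KG rule is $o(N)$.*

These theorems concern problems that remain largely unsolved when the budget ends. By Sudakov's inequality, $\mathbb E\max_{X_N}\theta$ is at least of order $\sqrt{d_N\log R_N}$, so even the optimal policy collects a vanishing fraction of it. Consistency therefore cannot explain the agreement in Theorem 2.

### A.2. Properties of the posterior

We collect the facts needed later. The letter $C$ denotes a constant that depends at most on $\lambda$ and may change from line to line.

Regard $\theta$ as a Gaussian process on all of $\mathbb R^d$. The updating equations are
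$$\mu^n=\mu^{n-1}+Z_nf_n,\qquad \Sigma^n(x,y)=\Sigma^{n-1}(x,y)-f_n(x)f_n(y),\qquad f_n=\frac{\Sigma^{n-1}(\cdot,x_n)}{\sqrt{\lambda+\Sigma^{n-1}(x_n,x_n)}},$$
where $Z_n$ is standard normal and independent of $\mathcal F^{n-1}$. On $X$, the function $f_n$ is the vector $\tilde\sigma$ of Frazier et al. (2009).

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma^0$, and write $\phi(x)=\Sigma^0(x,\cdot)$. For unit vectors $v,v'$ we have $\|\phi\|=\|\partial_v\phi\|=1$ and $\|\partial_v\partial_{v'}\phi\|\le\sqrt3$. Thus, for $h\in\mathcal H$,
$$|h(x)|\le\|h\|,\qquad|\nabla h(x)|\le\|h\|,\qquad|\nabla h(x)-\nabla h(y)|\le\sqrt3\,\|h\|\,|x-y|. \tag{A.3}$$

Let $\Phi:\mathbb R^n\to\mathcal H$ send the $i$th coordinate vector to $\phi(x_i)$, and let $K=\Phi^*\Phi$. Summing the covariance updates and comparing with the usual regression formula gives
$$\sum_{k\le n}f_k\otimes f_k=\Phi(K+\lambda I)^{-1}\Phi^*\preceq I. \tag{A.4}$$
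Hence, on every sample path, for all $h\in\mathcal H$ and all real $a_k$,
$$\sum_{k\le n}\langle f_k,h\rangle^2\le\min\Big\{\|h\|^2,\ \frac1\lambda\sum_{k\le n}h(x_k)^2\Big\},\qquad\Big\|\sum_ka_kf_k\Big\|^2\le\sum_ka_k^2. \tag{A.5}$$
In particular $m_N^2\le\sum_{k\le N}Z_k^2$. So $\mathbb Em_N\le\sqrt N$, and $m_N/\sqrt N$ is uniformly integrable over all problems and policies.

In any orthonormal coordinates, the functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann 2008, Section 4.4). Given a linear subspace $E\subseteq\mathbb R^d$, write $x=z+w$ with $z\in E$ and $w\in E^\perp$, and use coordinates adapted to this splitting. Let $\Pi_p$ project onto the closed span $\mathcal H_p$ of the basis functions of degree $p$ in $w$. Then
$$\begin{gathered}(\Pi_0h)(x)=e^{-|w|^2/2}h(z),\qquad(\Pi_1h)(x)=e^{-|w|^2/2}\,w\cdot\nabla h(z),\\ \langle\Pi_p\phi(x),\phi(x')\rangle=\Sigma^0(z,z')\,e^{-(|w|^2+|w'|^2)/2}\,\frac{(w\cdot w')^p}{p!}.\end{gathered} \tag{A.6}$$
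We have $\phi(z)\in\mathcal H_0$ for $z\in E$. For $h\in\mathcal H_0$, put $h_v(x)=(v\cdot x)h(x)$. As $v$ runs through an orthonormal basis of $E^\perp$, the $h_v$ are orthogonal elements of $\mathcal H_1$, each of norm $\|h\|$.

Lemma A.1 lets us choose a useful $E$ whose dimension does not depend on $d$. Its proof is the energy-increment argument behind the weak regularity lemma of Frieze and Kannan (1999).

**Lemma A.1.** *For $h\in\mathcal H$ and $\varepsilon>0$, there is a linear combination $\tilde h$ of at most $\varepsilon^{-2}$ functions $\phi(x)$ with $\|\tilde h\|\le\|h\|$ and $\sup_x|h(x)-\tilde h(x)|\le\varepsilon\|h\|$.*

*Proof.* Start with $T=\emptyset$, and let $\tilde h$ be the projection of $h$ onto the span of $\phi(T)$. While some $x$ violates the required bound, add it to $T$. Each addition increases $\|\tilde h\|^2$ by more than $\varepsilon^2\|h\|^2$. □

Next, let $\gamma_n=\mathbb E[m_{n+1}-m_n\mid\mathcal F^n]\ge0$ be the expected gain from the measurement that the policy chooses, and let $A_n=\sum_{k<n}\gamma_k$. Lemma A.2 says that realized progress follows these expected gains. It also says that most measurements barely change the estimate at the incumbent.

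**Lemma A.2.** *Under every policy,*
$$\mathbb E\max_{n\le N}(m_n-A_n)^2\le CN^{5/6},\qquad\sum_{n<N}\mathbb E|f_{n+1}(y_n)|\le CN^{11/12}.$$

*Proof.* The process $Y_n=m_n-A_n$ is a martingale. Divide time into at most $l=\lceil\sqrt N\rceil$ blocks, each of length at most $l$. For a block $(a,b]$, put $\Delta=\mu^b-\mu^a$ and $U=m_b-m_a-\Delta(y_a)$. Then
$$0\le U\le2\|\Delta\|,\qquad\mathbb EU=\mathbb E(A_b-A_a),\qquad Y_b-Y_a=\Delta(y_a)+U-(A_b-A_a).$$

We bound the second moments of the three terms. By (A.5), $\mathbb E\Delta(y_a)^2\le1$ and $\mathbb EU^4\le Cl^2$. Hölder's inequality then gives $\mathbb EU^2\le Cl^{2/3}(\mathbb EU)^{2/3}$. For $a\le k<b$ we have $\mathbb E[A_b-A_k\mid\mathcal F^k]=\mathbb E[m_b-m_k\mid\mathcal F^k]\le\sqrt l$, so
$$\mathbb E(A_b-A_a)^2\le2\,\mathbb E\sum_{k=a}^{b-1}\gamma_k(A_b-A_k)\le2\sqrt l\;\mathbb EU.$$
The sum of $\mathbb EU$ over the blocks is $\mathbb Em_N\le\sqrt N$. Therefore $\mathbb EY_N^2\le C(l+lN^{1/3}+\sqrt{lN})\le CN^{5/6}$, and Doob's inequality gives the first claim.

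Applied to the single step $(n,n+1]$, the same decomposition gives
$$\mathbb E|Z_{n+1}f_{n+1}(y_n)|\le\mathbb E|Y_{n+1}-Y_n|+2\,\mathbb E\gamma_n.$$
The right side sums to at most $(N\,\mathbb EY_N^2)^{1/2}+2\sqrt N$, which gives the second claim. □

### A.3. Bound on the value of every policy

In this section we prove the upper bound in Theorem 1. Proposition A.3 and Corollary A.4 show that measurements remove, on average, at most $c^2$ units of variance from the gradient. Lemma A.5 extends this to a gradient whose location changes over time. Lemma A.6 then shows that $m_n^2$ grows, to leading order, by no more than the variance removed from the gradient at the incumbent.

Define
$$\delta(s)=\frac{e^s-1-s}s,\qquad\nu(s)=\frac{\lambda e^s}s.$$
Consider a measurement at squared distance $s$ from a point of known value. Relative to the variance of its linear term, its higher-order terms have variance $\delta(s)$ and its noise has variance $\nu(s)$. By (A.2), $\delta(s)+\nu(s)\ge q$, with equality at $s=u$.

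Measurements can cooperate, because some combinations of them cancel higher-order terms. Proposition A.3 shows that such cooperation never improves the average. Here $\circ$ denotes the entrywise product.

**Proposition A.3.** *Let $\Gamma$ be an $n\times n$ correlation matrix, let $s_1,\dots,s_n>0$, and let $D$ be positive semidefinite with $D_{ii}=\delta(s_i)$. Put $Q=\Gamma\circ D+\operatorname{diag}(\nu(s_i))$. Then*
$$\operatorname{tr}\,\Gamma(\Gamma+Q)^{-1}\le c^2n.$$

The proof is given in Section B.

**Corollary A.4.** *For every sequence of $N$ measurements and every subspace $E$, we have $\sum_{k\le N}\|\Pi_1f_k\|^2\le c^2N$.*

*Proof.* Write $x_i=z_i+w_i$ and $s_i=|w_i|^2$. Let $K_p$ be the Gram matrix of the $\Pi_p\phi(x_i)$. By (A.4), the sum equals
$$\operatorname{tr}K_1(K+\lambda I)^{-1}\le\operatorname{tr}K_1(K-K_0+\lambda I)^{-1}.$$
By (A.6), $K-K_0=K_1+K_1\circ D$, where $D_{ij}=\sum_{p\ge1}(w_i\cdot w_j)^p/(p+1)!$. This $D$ is positive semidefinite. Indices with $s_i=0$ contribute nothing and may be deleted. For the others, $D_{ii}=\delta(s_i)$. Divide row and column $i$ of each matrix by $(s_ie^{-s_i})^{1/2}$. This preserves the trace, turns $K_1$ into a correlation matrix, and turns $\lambda I$ into $\operatorname{diag}(\nu(s_i))$. Proposition A.3 now applies. □

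With $E=\{0\}$, the corollary says that $N$ noisy evaluations reduce the trace of the covariance of $\nabla\theta(0)$ by at most $c^2N$. When $N\le d$, mutually orthogonal points of length $\sqrt u$ reduce it by $u\big((N-1)/q+1/(q+N)\big)\ge c^2(N-1)$. For this prior, that solves the gradient design problem of local Bayesian optimization (Müller et al. 2021) to within one measurement. The same Lambert expression appears in a bound of Wu et al. (2023) for a particular finite-difference design. What Corollary A.4 adds is the converse over all designs.

Lemma A.5 allows the location of the gradient to move. It also shows that gradient information is discounted wherever the function value is left uncertain. This discount will drive the proof of Theorem 2.

**Lemma A.5.** *Fix $J$. For any sequence of $N$ measurements, any disjoint intervals $(a_j,b_j]\subseteq(0,N]$ and any points $z_j\in\mathbb R^d$, $j\le J$, there are numbers $T_j\ge0$ with $\sum_jT_j\le c^2N$ and*
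$$\sum_{k\in(a_j,b_j]}|\nabla f_k(z_j)|^2\le\big(1-\Sigma^{b_j}(z_j,z_j)\big)T_j+O(N^{7/8}).$$
*The implied constant depends only on $\lambda$ and $J$.*

*Proof.* Fix $j$, drop it from the notation, and put $\psi=\sum_{k\le b}f_k(z)f_k$. By (A.5),
$$\|\psi\|^2\le\sum_{k\le b}f_k(z)^2=1-\Sigma^b(z,z).$$
By (A.4) with $n=b$, the values of $\phi(z)-\psi$ at $x_1,\dots,x_b$ form the vector $\lambda(K+\lambda I)^{-1}\Phi^*\phi(z)$. Its squared length is at most $\lambda$.

Approximate $\psi$ by $\tilde\psi$, using Lemma A.1 with $\varepsilon=N^{-1/4}$. Then $\chi=\phi(z)-\tilde\psi$ satisfies
$$\|\chi\|\le2,\qquad\sum_{k\le b}|\chi(x_k)|\le\sqrt{\lambda N}+N^{3/4}.$$
Do this for every $j$. Let $E$ be the span of all the $z_j$ and all the points used in the approximations, so that $\dim E\le J(\sqrt N+1)$. Set $T_j=\sum_{k\in(a_j,b_j]}\|\Pi_1f_k\|^2$. Corollary A.4 bounds their sum.

Return to a fixed $j$. By (A.5), the components of the gradients in $E$ contribute at most $\dim E$. For $v\in E^\perp$ we have $\partial_v\phi(z)=\tilde\psi_v+\chi_v$, where $\tilde\psi,\chi\in\mathcal H_0$. Summing over an orthonormal basis of $E^\perp$ gives
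$$\sum_{k\in(a,b]}\sum_v\langle f_k,\tilde\psi_v\rangle^2\le\big(1-\Sigma^b(z,z)\big)T_j.$$
Also, $|w|^2|\chi(x)|\le2|w|^2e^{-|w|^2/2}\le2$ for every $x$. So (A.5) gives
$$\sum_{k\le b}\sum_v\langle f_k,\chi_v\rangle^2\le\frac1\lambda\sum_{k\le b}|w_k|^2\chi(x_k)^2\le\frac2\lambda\sum_{k\le b}|\chi(x_k)|=O(N^{3/4}).$$
By the Cauchy–Schwarz inequality, the cross term is $O(N^{7/8})$. □

For $\eta>0$, write $\bar m_n=\max\{m_n,\eta^{1/4}\sqrt N\}$. Lemma A.6 bounds the progress made during a short interval.

**Lemma A.6.** *Fix a sufficiently small $\eta>0$. Suppose that $X$ is $N$-dense in a ball, and that $0\le a<b\le N$ are deterministic with $b-a\le\eta N$. With probability $1-o(1)$, uniformly in $d$, $X$, $a$, $b$ and the policy,*
$$\bar m_b^2-\bar m_a^2\le\sum_{k\in(a,b]}|\nabla f_k(y_b)|^2+C\eta^{9/8}N.$$

*Proof.* Implied constants in this proof are absolute, and $N$ is large in terms of $\eta$. Put $\Delta=\mu^b-\mu^a$. By (A.5), with probability $1-o(1)$,
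$$\|\mu^a\|\le2\sqrt N,\qquad\|\Delta\|\le2\sqrt{\eta N}. \tag{A.7}$$

Condition on a history $\mathcal F^a$ satisfying the first inequality. Approximate $\mu^a$ by $\tilde\mu$, using Lemma A.1 with $\varepsilon=\eta^2$. Let $E$ be the span of the points used, and define
$$S=\{z\in E:\tilde\mu(z)\ge\tfrac12\eta^{1/4}\sqrt N\}.$$
Suppose that $L$ points $z_i$ of $S$ are pairwise at least $\rho$ apart. Taking the inner product of $\tilde\mu$ with the average of the $\phi(z_i)$ gives $\sqrt\eta/16\le1/L+e^{-\rho^2/2}$. Choosing $e^{-\rho^2/2}=\sqrt\eta/32$ shows that $S$ is covered by at most $32/\sqrt\eta$ balls of radius $\rho$. Since $\dim E\le\eta^{-4}$, the set $S$ has an $\eta^2$-net whose size is bounded in terms of $\eta$ alone.

Fix a point $z'$ of this net. By (A.5), $\mathbb E\Delta(z')^2\le1$. Let $g_k=\nabla f_k(z')$ for $k\in(a,b]$. By (A.5) again, the Gram matrix of the $g_k$ has operator norm at most 1. Its strictly lower triangular part $G$ has norm at most $\lceil\log_2N\rceil$. Indeed, repeated bisection writes $G$ as a sum of that many matrices, each consisting of blocks of the Gram matrix with disjoint rows and columns. Now
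$$|\nabla\Delta(z')|^2-\sum_k|g_k|^2=\sum_k(Z_k^2-1)|g_k|^2+2\sum_kZ_k(GZ)_k.$$
Both sums on the right are martingales, with second moments $O(N\log^2N)$. Thus, with probability $1-o(1)$, every point $z'$ of the net satisfies
$$|\Delta(z')|\le\eta^2\sqrt N,\qquad|\nabla\Delta(z')|^2\le\sum_k|\nabla f_k(z')|^2+\eta^2N. \tag{A.8}$$

Assume (A.7) and (A.8). We may also assume $m_b>\bar m_a$, since otherwise the left side of the claim is nonpositive. Write $y_b=z+w$ relative to $E$, and put $t=|w|$ and $\omega=1-e^{-t^2/2}$. The point $z$ lies in the ball, so density gives $\tilde\mu(z)\le m_a+O(\eta^2\sqrt N)$. Since $\tilde\mu(y_b)=(1-\omega)\tilde\mu(z)$,
$$m_b\le(1-\omega)\bar m_a+\Delta(y_b)+O(\eta^2\sqrt N). \tag{A.9}$$
It follows that $\omega=O(\eta^{1/4})$ and $t=O(\eta^{1/8})$. Moreover $\tilde\mu(y_b)\ge m_b-O(\sqrt{\eta N})$, so $z\in S$. Applying (A.8) at the nearest net point and using (A.3), we obtain
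$$|\Delta(z)|=O(\eta^2\sqrt N),\qquad|\nabla\Delta(z)|^2\le\sum_k|\nabla f_k(y_b)|^2+O(\eta^{9/8}N). \tag{A.10}$$

By (A.6), $\|\Pi_1\phi(y_b)\|^2=t^2e^{-t^2}\le2\omega$. The part of $\phi(y_b)$ of degree at least 2 has squared norm $1-(1+t^2)e^{-t^2}\le2\omega^2$. This last inequality is $e^{2x}-1-2x\le2(e^x-1)^2$ at $x=t^2/2$, which holds coefficient by coefficient. Hence
$$\Delta(y_b)\le|\Delta(z)|+\sqrt{2\omega}\,|\nabla\Delta(z)|+\sqrt2\,\omega\|\Delta\|.$$
Substituting into (A.9) and maximizing over $\omega$ gives
$$m_b-\bar m_a\le\frac{|\nabla\Delta(z)|^2}{2(\bar m_a-\sqrt2\|\Delta\|)}+O(\eta^2\sqrt N).$$
Multiply by $m_b+\bar m_a\le2\bar m_a+\|\Delta\|$. Because $\|\Delta\|/\bar m_a\le2\eta^{1/4}$ and $|\nabla\Delta(z)|^2\le4\eta N$, the result is $m_b^2-\bar m_a^2\le|\nabla\Delta(z)|^2+O(\eta^{5/4}N)$. Now apply (A.10). □

**Proposition A.7.** $\displaystyle\limsup_{N\to\infty}\ \sup_{d,X}V(X,N)/\sqrt N\le c$.

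*Proof.* Adding alternatives cannot lower $V$, so we may assume that $X$ is $N$-dense in a ball. Partition $(0,N]$ into at most $2/\eta$ intervals $(a_j,b_j]$ of length at most $\eta N$. Sum Lemma A.6 over them, and apply Lemma A.5 on each sample path with $z_j=y_{b_j}$. With probability $1-o(1)$, uniformly over problems and policies,
$$\bar m_N^2\le\big(\sqrt\eta+c^2+C\eta^{1/8}+o(1)\big)N.$$
Take square roots and expectations, using uniform integrability, and then let $\eta\to0$. □

### A.4. Asymptotic optimality

Throughout this section, $(X_N)$ is high-dimensional. Lemma A.8 exhibits one good measurement in every state, and the KG rule must gain at least as much as that measurement does. Lemma A.9 adds up these gains. They reach the optimal rate if the incumbent's variance $r_n$ is usually small. The checked policy enforces this directly, while for the KG policy we must deduce it.

For $r\in[0,1]$, define $\kappa(r)>0$ by
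$$\kappa(r)^2=\max_{0<s\le1}\frac s{(1+\lambda)e^s-1+r}.$$
Taking $s=u$ and $s=1$ gives
$$1\ge\kappa(r)^2\ge\max\Big\{\frac{c^2}{1+r/q},\ c^2e^{-c^2}\Big\}. \tag{A.11}$$

The measurement in Lemma A.8 lies at a fixed distance from the incumbent, in a direction orthogonal to everything measured so far. Building a solution from orthogonal increments is familiar from Subag (2021).

**Lemma A.8.** *Let $L_n=\max\{m_n,0\}+2+(\|\mu^n\|+2)/R_N$. There is a deterministic sequence $\zeta_N\to0$ such that, whenever $x_{n+1}$ is chosen by the KG rule and $n<N$,*
$$\gamma_n\ge\frac{\kappa(r_n)^2-\zeta_N}{2L_n}-\frac{\|\mu^n\|+2}{N^2}.$$

*Proof.* Write $y=y_n$, $r=r_n$ and $\kappa=\kappa(r)$, and let $s$ attain the maximum defining $\kappa$. Since $d_N>N$, there is a unit vector $v$ orthogonal to $y,x_1,\dots,x_n$. We have $\Sigma^0(x_i,y+tv)=e^{-t^2/2}\Sigma^0(x_i,y)$, and consequently
$$\mu^n(y+tv)=e^{-t^2/2}m_n,\qquad\Sigma^n(y+tv,y+t'v)=e^{-(t^2+t'^2)/2}(e^{tt'}-1+r).$$
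A measurement at $y+\sqrt s\,v$ would therefore have an update function $f^\circ$ satisfying
$$f^\circ(y+tv)=\frac{e^{-t^2/2}(e^{t\sqrt s}-1+r)}{\sqrt{(1+\lambda)e^s-1+r}}.$$
Let $Z$ be standard normal and $\beta>0$. By symmetry and the inequality $x\sinh x\ge x^2$,
$$\mathbb E[Zf^\circ(y+\beta Zv)]\ge\beta\kappa\,\mathbb E[Z^2e^{-\beta^2Z^2/2}]\ge\beta\kappa(1-\tfrac32\beta^2).$$

Let $y(t)$ be a point of $X_N$ nearest to $y+tv$. Its distance from $y+tv$ is at most $t^2/(2R_N)+N^{-2}$. Consider measuring $y(\sqrt s)$, and call its update function $f$. By (A.3) and (A.4), the update function is Lipschitz in the measured point, as a map into $\mathcal H$, with constant $\lambda^{-1/2}+\lambda^{-3/2}$. So $\|f-f^\circ\|\le\zeta_N/2$, where $\zeta_N=C(R_N^{-1}+N^{-2})$. Since $\mathbb EZ=0$, (A.3) shows that replacing $f^\circ$ by $f$ changes the last expectation by at most $\beta\zeta_N/2$.

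After this measurement, $m_{n+1}\ge\mu^{n+1}(y(\beta Z))$, where $\mu^{n+1}=\mu^n+Zf$. Replacing $y(\beta Z)$ by $y+\beta Zv$ changes the expectation by at most $(\|\mu^n\|+2)\big(\beta^2/(2R_N)+N^{-2}\big)$. The KG rule does at least as well as this measurement, so
$$\gamma_n\ge\beta\kappa-\tfrac12\beta\zeta_N-\tfrac32\kappa\beta^3-\tfrac12\beta^2(L_n-2)-\frac{\|\mu^n\|+2}{N^2}.$$
Take $\beta=\kappa/L_n\le1/2$, and note that $\frac32\kappa\beta^3\le\beta^2$. □

For any policy, put $\kappa_n=\kappa(r_n)$ if $x_{n+1}$ is chosen by the KG rule, and $\kappa_n=0$ otherwise.

**Lemma A.9.** *Uniformly over $0\le a\le b\le N$,*
$$m_b^2-m_a^2\ge\sum_{n=a}^{b-1}\kappa_n^2-o_P(N),\qquad m_b\ge\Big(\sum_{n<b}\kappa_n^2\Big)^{1/2}-o_P(\sqrt N).$$

*Proof.* Let $\Theta=2+(\sum_{k\le N}Z_k^2)^{1/2}$, and define
$$B_n=A_n+\max_{k\le N}|m_k-A_k|+2+\frac\Theta{R_N}+\frac{n\Theta}{N^2}.$$
Then $B_n\ge L_n$ and $B_n$ is nondecreasing. Lemma A.8 gives
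$$B_{n+1}^2-B_n^2\ge2B_n(B_{n+1}-B_n)\ge\kappa_n^2-\zeta_N.$$
By Lemma A.2 and $R_N\to\infty$, we have $\max_n|B_n-m_n|=o_P(\sqrt N)$. Also $\max_n|m_n|\le\Theta=O_P(\sqrt N)$. Summing over $n$ proves both claims. □

*Proof of Theorems 1 and 3.* Whenever the checked policy measures $y_n$ because $r_n$ exceeds its threshold,
$$f_{n+1}(y_n)=\frac{r_n}{\sqrt{\lambda+r_n}}\ge\frac{N^{-1/13}}{\sqrt{1+\lambda}}.$$
By Lemma A.2, the expected number of such steps is at most $CN^{11/12+1/13}=o(N)$. At all other steps, $\kappa_n^2\ge c^2/(1+(n+1)^{-1/13}/q)$. Lemma A.9 gives $m_N\ge c\sqrt N-o_P(\sqrt N)$, so by uniform integrability the value is at least $(c-o(1))\sqrt N$. Proposition A.7 supplies the matching upper bound. □

We outline the proof of Theorem 2 before giving the details. Suppose that KG keeps the incumbent's variance near some level $r$. By Lemma A.9, $m_n^2$ grows at rate at least $c^2/(1+r/q)$. By Lemmas A.5 and A.6, no policy that leaves this much variance can sustain a rate above $c^2(1-r)$. When $q\ge1$, the two statements are compatible only if $r=0$. The argument never needs to identify which alternatives KG measures.

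*Proof of Theorem 2.* Fix $\varepsilon\in(0,1)$ and then a small $\eta>0$. Put $l=\lfloor\eta N\rfloor$ and $b_0=\lceil\eta^{1/4}N\rceil$, and define
$$\ell_n=\frac1{1+r_n/q},\qquad p_n=1+\varepsilon-r_n,\qquad G_b=\sum_{k\in(b-l,b]}|\nabla f_k(y_b)|^2.$$

Let $b_0\le b\le N$. By (A.11) and Lemma A.9, if $\eta$ is small enough then $m_{b-l}\ge\eta^{1/4}\sqrt N$ with probability $1-o(1)$. Lemmas A.6 and A.9 then show that, with probability $1-o(1)$ uniformly in $b$,
$$c^2\sum_{n=b-l}^{b-1}\ell_n\le G_b+C\eta^{9/8}N.$$
Divide by $lp_b$ and take expectations. The left side is then at most $1/\varepsilon$, so the exceptional event contributes $o(1)$. We obtain
$$\frac{c^2}l\sum_{n=b-l}^{b-1}\mathbb E\frac{\ell_n}{p_b}\le\mathbb E\frac{G_b}{lp_b}+\frac{C\eta^{1/8}}\varepsilon+o(1). \tag{A.12}$$Within a residue class of $b$ modulo $l$, the intervals $(b-l,b]$ are disjoint and number at most $2/\eta$. By Lemma A.5, the sum of $G_b/p_b$ over each class is at most $c^2N+o(N)$. Summing (A.12) over all $l$ classes gives
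$$\sum_{b=b_0}^N\frac1l\sum_{n=b-l}^{b-1}\mathbb E\frac{\ell_n}{p_b}\le\Big(1+\frac{C\eta^{1/8}}\varepsilon+o(1)\Big)N.$$

Now use $\ell_n/p_b\ge1+\log\ell_n-\log p_b$. Each $n$ appears in at most $l$ of the inner sums, and $\log\ell_n\le0$. Also, $|\log p_b|$ is bounded in terms of $\varepsilon$, so the indices $b<b_0$ contribute $O(\eta^{1/4}N)$. For a constant $C'$ depending only on $\lambda$ and $\varepsilon$, it follows that
$$\frac1N\sum_{n<N}\mathbb E\log\big[(1+\varepsilon-r_n)(1+r_n/q)\big]\ge-C'\eta^{1/8}-o(1).$$

The summand is concave in $r_n$. Let $\bar r$ be any limit point of $\bar r_N=N^{-1}\sum_{n<N}\mathbb Er_n$. Apply Jensen's inequality, let $\eta\to0$, and then let $\varepsilon\to0$. This gives $(1-\bar r)(1+\bar r/q)\ge1$, or equivalently $\bar r(1-q-\bar r)\ge0$. Thus
$$\limsup_{N\to\infty}\bar r_N\le\max\{0,1-q\}.$$

Lemma A.9, uniform integrability and two applications of Jensen's inequality now yield
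$$\frac{V^{KG}(X_N,N)}{\sqrt N}\ge\frac cN\sum_{n<N}\mathbb E\sqrt{\ell_n}-o(1)\ge\frac c{\sqrt{1+\bar r_N/q}}-o(1)\ge c\min\{1,\sqrt q\}-o(1).$$
The other bound in (A.11) gives $V^{KG}(X_N,N)/\sqrt N\ge ce^{-c^2/2}-o(1)$. Finally, $q\ge1$ holds exactly when $u\ge1/2$, that is, when $\lambda\ge2/\sqrt e-1$. Comparison with Theorem 1 completes the proof. □

The KG policy is stationary, so Theorem 2 shows that, above the noise threshold, neither deeper lookahead nor knowledge of the budget improves the value to leading order. This includes arbitrarily large fixed noise, although large noise is known to make one-step values misleading in other problems (Frazier and Powell 2010).

We have not determined whether the unchecked policy is asymptotically optimal for $\lambda<2/\sqrt e-1$. The lower bounds also use the squared exponential form and the condition $d>N$. They concern the number of measurements, and do not address the cost of maximizing the KG factor over $X$.

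## B. Discussion of Proposition A.3

Section A.3 stated the trace inequality without proof. Here we reduce it to an inequality about two identically distributed random variables, and verify that inequality separately for $u\ge1/2$ and $u\le1/2$. The reduction uses the majorization property of entrywise products due to Bapat and Sunder (1985), whose short proof we include.

### B.1. Reduction to a scalar inequality

**Lemma B.1.** *Let $\Gamma$ be an $n\times n$ correlation matrix, and let $Q=\Gamma\circ D+\operatorname{diag}(\nu_i)$, where $D$ is positive semidefinite with positive diagonal. Suppose that $H:[0,\infty)\to(0,\infty)$ is concave and that $D_{ii}t+\nu_i\ge H(t)$ for all $i$ and $t\ge0$. Then there are identically distributed nonnegative random variables $\sigma,\tau$, with finitely many values and mean 1, such that for every real function $\alpha$,*
$$\frac1n\operatorname{tr}\Gamma(\Gamma+Q)^{-1}\le1-\mathbb E\Big[2\alpha(\sigma)-\alpha(\sigma)^2-\frac{\alpha(\sigma)^2\sigma}{H(\tau)}\Big]. \tag{B.1}$$

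*Proof.* Write $D=S\hat DS$, where $S=\operatorname{diag}(\sqrt{D_{ii}})$ and $\hat D$ is a correlation matrix. Let $(\sigma_a,e_a)$ be orthonormal eigenpairs of $\Gamma$. Let $(t_k,\tilde e_k)$ be those of $\Gamma\circ\hat D$, in increasing order.

If $Sx$ lies in the span of $\tilde e_k,\dots,\tilde e_n$, then
$$x'Qx\ge\sum_i(t_kD_{ii}+\nu_i)x_i^2\ge H(t_k)|x|^2.$$
By the min–max principle, the $k$th smallest eigenvalue of $Q$ is at least $H(t_k)$.

The numbers $\hat P_{kb}=\tilde e_k'\big((e_be_b')\circ\hat D\big)\tilde e_k$ form a doubly stochastic matrix, and $t_k=\sum_b\hat P_{kb}\sigma_b$. Since $1/H$ is convex, $1/H(t_k)\le\sum_b\hat P_{kb}/H(\sigma_b)$. The squared inner products between the $e_a$ and the eigenvectors of $Q$ form another doubly stochastic matrix. Multiplying it by $\hat P$ gives a doubly stochastic $P$ with
$$e_a'Q^{-1}e_a\le\sum_b\frac{P_{ab}}{H(\sigma_b)}.$$

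Let $Y=I+\Gamma^{1/2}Q^{-1}\Gamma^{1/2}$. Then $\operatorname{tr}\Gamma(\Gamma+Q)^{-1}=n-\operatorname{tr}Y^{-1}$. For every real $\alpha$,
$$e_a'Y^{-1}e_a\ge2\alpha-\alpha^2e_a'Ye_a=2\alpha-\alpha^2-\alpha^2\sigma_a\,e_a'Q^{-1}e_a.$$
Take $\alpha=\alpha(\sigma_a)$ and sum over $a$. Assign probability $P_{ab}/n$ to $(\sigma,\tau)=(\sigma_a,\sigma_b)$. Both marginals are uniform on the eigenvalues of $\Gamma$, whose average is 1. □

Since $c^2=1-u$, it remains to choose $H$ and $\alpha$ so that the expectation in (B.1) is at least $u$. Both cases use the increasing function
$$I(s)=\frac{e^s-1-s}{s^2}=\int_0^1(1-t)e^{st}\,dt.$$
The equation defining $u$ can be written as $\lambda=qu\,I(-u)$, and $I(-u)\ge I(-1)=1/e$. Hence
$$\nu(s)\ge e\lambda\ge qu=q-u\qquad\text{for all }s>0. \tag{B.2}$$

### B.2. Large noise

Suppose that $u\ge1/2$. Add $\nu(s_i)-qu\ge0$ to $D_{ii}$, and replace $\nu(s_i)$ by $qu$. This leaves $Q$ unchanged, because $\Gamma_{ii}=1$. The new $D$ is positive semidefinite, with diagonal entries at least $q-qu=u$. Lemma B.1 therefore applies with $H(t)=u(t+q)$.

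Put $\alpha=q/(\sigma+q)$ and $\beta=q/(\tau+q)$. These variables are identically distributed in $(0,1]$, and $\mathbb E[1/\alpha]=1/u$. With $g(x)=(x-u)^2/x$, it follows that $\mathbb Eg(\alpha)=\mathbb E\alpha-u$.

The expression inside the expectation in (B.1) equals $\alpha-\alpha(1-\alpha)(\beta-u)/u$. Since $\alpha(1-\alpha)=u(1-u)+(\alpha-u)(1-u-\alpha)$, its expectation is
$$u+u\,\mathbb Eg(\alpha)-\frac{\mathbb ET}u,\qquad T=(\alpha-u)(\beta-u)(1-u-\alpha).$$
We must show that $\mathbb ET\le u^2\,\mathbb Eg(\alpha)$.

Write $|T|=k\sqrt{g(\alpha)g(\beta)}$, where $k=\sqrt{\alpha\beta}\,|1-u-\alpha|$. Put
$$k_1=u^{3/2},\qquad k_2=u^{3/2}(2\sqrt u-1).$$
Then $0.41u^{3/2}\le k_2\le k_1$ and $k_1+k_2=2u^2$. There are three cases in which $T$ is positive.

1. If $\alpha>u$ and $\beta<u$, then $k\le u^{3/2}=k_1$.
2. If $1-u<\alpha<u$ and $\beta>u$, then $k\le\sqrt u\,(2u-1)\le k_2$. The last step is $3u\le1+2u^{3/2}$, an instance of the arithmetic–geometric mean inequality.
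3. If $\alpha<1-u$ and $\beta<u$, then $k\le2\sqrt u\,((1-u)/3)^{3/2}\le0.39u^2\le k_2$.

Define $(A(x),B(x))=(k_1,k_2)$ for $x>u$, and $(A(x),B(x))=(k_2,k_1)$ otherwise. In every case,
$$T\le\tfrac12A(\alpha)g(\alpha)+\tfrac12B(\beta)g(\beta).$$
Since $\alpha$ and $\beta$ have the same law and $A+B=2u^2$, taking expectations gives the required bound.

### B.3. Small noise

Suppose that $u\le1/2$, so that $q\le2u\le1$. We apply Lemma B.1 with the concave function
$$H(t)=\inf_{s>0}\{\delta(s)t+\nu(s)\},$$
which is at least $qu$ by (B.2). Put $p=\delta(u)/q$. The Taylor coefficients of $2I(u)=1+u/3+u^2/12+\cdots$ are decreasing, so
$$0<2p=2(1-u)I(u)\le1-\tfrac23u. \tag{B.3}$$

Lemma B.2 gives a lower bound on $H$ that is exact at 1.

**Lemma B.2.** *For $\rho\ge0$, we have $H(\rho^2)\ge q\big(1+2p(\rho-1)\big)$.*

*Proof.* We have $\delta(s)\rho^2\ge2\delta(u)\rho-\delta(u)^2/\delta(s)$ and $q=\delta(u)+\nu(u)$. It therefore suffices to show that $\nu(s)-\delta(u)^2/\delta(s)$ is smallest at $s=u$. Its derivative is
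$$\frac{e^s}{s^2}\Big[\delta(u)^2\frac{I(-s)}{I(s)^2}-\lambda(1-s)\Big].$$
This vanishes at $s=u$ and is positive for $s\ge1$. It remains to show that $I(-s)/\big((1-s)I(s)^2\big)$ increases on $(0,1)$.

We have $(\log I)'(0)=1/3$. Also $0\le(\log I)''\le1/4$, because this second derivative is the variance of a distribution on $[0,1]$. The logarithmic derivative of the ratio is therefore at least
$$\frac1{1-s}-\frac13-2\Big(\frac13+\frac s4\Big)>0.\qquad\square$$

Let $F(t)=\max\{q/H(t),\,1-p\}$, which is convex. Choose $\alpha=\min\{1,u/\sqrt\sigma\}$, with $\alpha=1$ at $\sigma=0$. Because $\alpha^2\sigma\le u^2$,
$$\frac{\alpha^2\sigma}{H(\tau)}\le\frac{u^2F(\tau)-(u^2-\alpha^2\sigma)(1-p)}q.$$
We have $\mathbb EF(\tau)=\mathbb EF(\sigma)$ and $\mathbb E\sigma=1$. So the expectation in (B.1) is at least $u$, provided that for all $\sigma\ge0$,
$$F(\sigma)\le M(\sigma):=\frac q{u^2}(2\alpha-\alpha^2-u)+(1-p)\Big(\sigma-\frac{\alpha^2\sigma}{u^2}\Big). \tag{B.4}$$

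First let $\rho=\sqrt\sigma\ge u$. Using $q/u=1+q$, we find
$$M(\sigma)=1-2p(\rho-1)+(\rho-1)^2\Lambda,\qquad\Lambda=1-p+\frac{2\rho-q}{\rho^2}\ge1-p.$$
Completing the square gives $M(\sigma)\ge1-p^2/(1-p)\ge1-p$. Next put $y=1+2p(\rho-1)>0$. Lemma B.2 gives
$$\frac q{H(\sigma)}\le\frac1y=1-2p(\rho-1)+\frac{4p^2(\rho-1)^2}y,$$
so we need only check that $\Lambda y\ge4p^2$.

If $\rho\ge1$, then $\Lambda\ge1/\rho$ and $y\ge2p\rho$. Hence $\Lambda y\ge2p\ge4p^2$.

If $u\le\rho\le1$, then (B.3) and $q/\rho\le1+q$ give
$$\Lambda\ge\frac12+\frac u3+\frac{1-q}\rho,\qquad y\ge\rho,\qquad y\ge1-\Big(1-\frac{2u}3\Big)(1-u)\ge\frac{4u}3.$$
Using $q\le2u$, we conclude that
$$\Lambda y\ge\Big(\frac12+\frac u3\Big)\frac{4u}3+1-q\ge\Big(1-\frac{2u}3\Big)^2\ge4p^2.$$
This proves (B.4) for $\sigma\ge u^2$.

On $[0,u^2]$, the function $M$ is affine and $F$ is convex, so only the endpoint $\sigma=0$ remains. There $M(0)=1/u$, while (B.2) gives $F(0)\le1/u$. Thus (B.4) holds everywhere, and Proposition A.3 is proved. □
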